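\documentclass[12pt]{article}
\usepackage{times,enumerate,amsmath,amsthm,amssymb,algorithm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{rem}{Remark}
\newcommand{\eqdf}{\triangleq}
\newcommand{\eps}{\varepsilon}
\newcommand{\alg}{\textsc{alg}}
\newcommand{\opt}{\textsc{opt}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cmin}{c_{\min}}

\begin{document}

\title{Tight Bounds for Online Throughput\\ with High Demands and Few Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online all-or-nothing throughput maximization in directed $n$-node networks when the requests have a constant number $k$ of distinct targets. Demands may exceed the edge capacities and may be split among paths. Flow is never rerouted.

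For every fixed $\eps>0$, we give a deterministic non-preemptive algorithm that is $O(\log n)$-competitive with capacity augmentation $k+\eps$. With augmentation below $k$, deterministic non-preemptive algorithms have ratio $n^{\Omega(1)}$.

The logarithm is necessary already for one target. On unit requests that can all be routed together, every online algorithm with augmentation $\beta$ can be held to an $O(\beta/\log n)$ fraction of the demand, even if it is randomized, fractional and preemptive. Splitting is necessary too. For one target, single-path routing and augmentation below $2$, randomized non-preemptive algorithms have ratio $n^{\Omega(1)}$, even in planar networks.

We also treat undirected networks and general benefits.
\end{abstract}

\paragraph{Keywords.}
Online algorithms, all-or-nothing flow, resource augmentation, lower bounds.

\section{Introduction}
A network with $n$ nodes and capacitated directed edges receives flow requests one at a time. A request names a source, a target and a demand, which may be larger than every capacity. The algorithm must reject the request or route all of it at once, and it cannot reroute flow later. Its \emph{throughput} is the total demand that it serves.

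Awerbuch, Azar and Plotkin~\cite{AAP} obtained an $O(\log n)$ competitive ratio for demands that are a logarithmic factor smaller than every capacity. Even and Medina~\cite{EM} removed the restriction on the demands. Their ratio is constant, but they exceed the capacities by a logarithmic factor. Two questions remain. Can high demands be served with a logarithmic ratio and small augmentation? And does the logarithm disappear if preemption is allowed, or if all requests have the same target?

The case of one target is the online form of maximum flow. It contains online bipartite matching, which has a constant competitive ratio~\cite{KVV}. We answer both questions for this case and for every constant number of targets.

\paragraph{Our Contribution.}
Let the requests have at most $k$ targets, where $k$ is a constant, and let $\beta$ be the capacity augmentation.
\begin{enumerate}
\item For fixed $\eps>0$ and every $\beta\ge k+\eps$, a deterministic non-preemptive algorithm has ratio $O(1+(\log n)/\beta)$, for arbitrary demands and capacities. For one target, augmentation $1+\eps$ thus suffices for a logarithmic ratio.
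\item This trade-off is optimal. The lower bound uses one target and unit requests that can all be routed together. It holds even for randomized, fractional, preemptive algorithms.
\item The threshold $k$ is sharp for deterministic non-preemptive algorithms. For $\beta<k$ their ratio is $n^{\Omega(1)}$.
\item If each request must use one path and $\beta<2$, then randomized non-preemptive algorithms have ratio $n^{\Omega(1)}$. This holds for one target in planar networks with unit capacities and demands, where the offline problem is a maximum flow computation.
\end{enumerate}
Section~\ref{sec:ext} gives extensions to undirected networks and to general benefits.

\subsection{Previous Work}
\paragraph{Load Minimization.}
If every request must be served, augmentation $O(\log n)$ suffices~\cite{AAFPW}. It is necessary even for assigning jobs to machines, which is a problem with one target~\cite{ANR}. That lower bound does not carry over to throughput, since a greedy assignment serves half of the unit jobs without augmentation. For flows with a common endpoint, better guarantees are known when rerouting~\cite{GKS} or accurate predictions~\cite{LMRX} are available.

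\paragraph{Throughput Maximization.}
The algorithm of~\cite{AAP} was cast in primal-dual form by Buchbinder and Naor~\cite{BN}, and~\cite{EM} builds on that form. The matching lower bound in~\cite{AAP} uses a line with many targets and forbids preemption. With randomization and preemption, unit requests on unit-capacity lines and trees admit constant ratios~\cite{AA,AFG}. Bartal, Fiat and Leonardi~\cite{BFL} proved a polynomial lower bound for online disjoint paths with many targets, even with preemption. We know of no earlier super-constant lower bound for randomized throughput maximization with one target and unit requests.

\paragraph{All-or-Nothing Flow.}
Chekuri, Khanna and Shepherd~\cite{CKS} gave polylogarithmic offline and online guarantees for undirected networks when no demand exceeds the minimum capacity. For high demands in directed networks, Chaturvedi et al.~\cite{CCL} gave a near-optimal offline algorithm with augmentation $O(\log n/\log\log n)$.

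\subsection{Approaches for Small Augmentation}
The direct adaptations of earlier algorithms fail. Dividing the flow of~\cite{EM} by $\log n$ restores the capacities, but no request is then fully served. Keeping each accepted request with probability $1/\log n$ bounds only the expected load of an edge. Making the edge prices steeper does bound the load. However, a request that fills an edge then multiplies its price by $n^{\Omega(1)}$, and this factor enters the competitive ratio. Finally, augmenting paths reroute earlier requests.

\subsection{Techniques}
The algorithm uses the exponential prices of~\cite{AAP,BN}, but charges them only for small pieces of flow. An accepted request follows a \emph{guide} flow. At each node, small pieces leave the guide along cheap paths to the target. The remainder advances only when no cheap path is left. Later guides to the same target avoid such a node, so each edge carries guided flow at most once per target.

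The logarithmic lower bound uses a recursive network in which every path is likely to cross the sources of later requests. We track the unused capacity, which accounts for preemption as well. The resulting recursion is that of a critical branching process. The construction resembles the random Cantor sets with small projections studied by Peres and Solomyak~\cite{PS}.

For single paths, planarity forces the algorithm to assign exits in the order of the sources. We show that this labeling problem is hard on a lexicographic product of random binary searches. The use of such products to amplify online lower bounds goes back to~\cite{BFL}.

\section{Problem Definition}
\paragraph{The Network.}
The network is a directed graph $G=(V,E)$, known in advance, with $n$ nodes, $m$ edges and capacities $c_e>0$. Let $\cmin\eqdf\min_e c_e$.

\paragraph{The Input.}
Request $r_j=(s_j,t_j,d_j,b_j)$ has a source $s_j$, a target $t_j\ne s_j$, a demand $d_j>0$ and a benefit $b_j$. Until Section~\ref{sec:ext} we assume that $b_j=d_j$. A \emph{unit} request has $d_j=b_j=1$. The algorithm knows an upper bound $k$ on the number of distinct targets.

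\paragraph{The Output.}
When $r_j$ arrives, the algorithm assigns nonnegative amounts to paths from $s_j$ to $t_j$. They form a flow $f_j$ of value $|f_j|$. No amount may be increased later.

\paragraph{Terminology.}
A \emph{non-preemptive} algorithm never decreases an amount. A \emph{preemptive} algorithm may decrease any amount at any time. An \emph{all-or-nothing} algorithm earns $b_j$ if $|f_j|\ge d_j$ at the end, and earns nothing from $r_j$ otherwise. A \emph{fractional} algorithm earns $b_j\min\{1,|f_j|/d_j\}$. An algorithm is \emph{$\beta$-feasible} if the total flow on each edge $e$ never exceeds $\beta c_e$.

\paragraph{The Objective.}
Let $\opt$ be the maximum benefit of a set of requests that can be served together within the original capacities. An algorithm is \emph{$(\alpha,\beta)$-competitive} if it is $\beta$-feasible and its expected benefit is at least $\opt/\alpha$ on every fixed request sequence.

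\subsection{The Main Results}
\begin{theorem}[\textbf{Upper Bound}]\label{thm:upper}
Assume that $b_j=d_j$ for all $j$ and that there are at most $k$ targets. For every $\beta>k$, Algorithm~\ref{alg:main} is deterministic, non-preemptive, all-or-nothing and $(\alpha,\beta)$-competitive, where
\[
\alpha=1+\frac{4(\beta+k)}{(\beta-k)^2}\,\lceil\log_2 (4n)\rceil .
\]
\end{theorem}

\begin{theorem}[\textbf{Lower Bound}]\label{thm:lower}
For every $n\ge3$ there is an acyclic unit-capacity network with $n$ nodes, and a random sequence of unit requests to one target, such that:
\begin{enumerate}[(i)]
\item In every outcome, all the requests can be routed on edge-disjoint paths.
\item Every $\beta$-feasible online algorithm earns at most $8\beta\cdot\opt/\log_2 n$ in expectation, even if it is randomized, fractional and preemptive.
\end{enumerate}
\end{theorem}

\begin{corollary}
Fix $k$ and $\eps>0$. For all $\beta\ge k+\eps$, the optimal competitive ratio for all-or-nothing throughput with at most $k$ targets is $\Theta(1+(\log n)/\beta)$, with or without randomization and preemption.
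\end{corollary}

\begin{theorem}[\textbf{Threshold}]\label{thm:threshold}
For all integers $k,M\ge2$ there is a unit-capacity network with $2M^{k-1}+k$ nodes on which every deterministic, non-preemptive, all-or-nothing algorithm with $\beta<k$ has ratio at least $M/(k-1)$ for unit requests to $k$ targets.
\end{theorem}

\begin{theorem}[\textbf{Single Paths}]\label{thm:paths}
For infinitely many $n$ there is a planar unit-capacity network with $n$ nodes on which every randomized non-preemptive algorithm that serves each accepted request on one path, with $\beta<2$, has ratio $\Omega(n^{1/34})$. The requests are unit requests to one target, and all of them can be routed on edge-disjoint paths. The network may be taken to be acyclic or undirected.
\end{theorem}

\section{Online Packing and Covering Formulation}
We use the formulation of~\cite{EM}, up to scaling. Let $\Pi_j$ be the polytope of flows of value $d_j$ from $s_j$ to $t_j$ that respect the capacities. An offline solution packs at most one member of each $\Pi_j$. A \emph{cover} consists of nonnegative numbers $y_e$ and $z_j$ such that
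\[
z_j+\sum_e y_e f(e)\ \ge\ b_j\qquad\text{for all $j$ and all $f\in\Pi_j$.}
\]
Summing these inequalities over the flows of an optimal solution gives weak duality.

\begin{observation}\label{obs:dual}
Every cover satisfies $\opt\le\sum_j z_j+\sum_e c_ey_e$.
\end{observation}

\section{The Online Algorithm \alg}
\subsection{Preliminaries}
Define
\[
L\eqdf\lceil\log_2(4n)\rceil,\qquad K\eqdf\frac{2L}{\beta-k},\qquad \mu\eqdf\frac{\beta+k}{2k}>1 .
\]
Each edge has a price $x_e$, initially zero. Let $\dist(v,t)$ be the distance from $v$ to $t$ under the current prices. Node $v$ is \emph{open for $t$} if $\dist(v,t)<1$, and \emph{closed for $t$} otherwise. Prices never decrease, so a closed node stays closed.

\subsection{Description}
A request is accepted if its demand can be sent through nodes that are open for its target, with capacities multiplied by $\mu$. Such a flow $g_j$ is its guide. The algorithm then walks along each path of the guide, as listed in Algorithm~\ref{alg:main}. We call the flow sent in Step~3a \emph{priced}, and the flow sent in Step~3b \emph{guided}. Guided flow does not change the prices.

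\begin{algorithm}[ht]
\textbf{Initialize:} $x\gets0$.\\
\textbf{When $r_j$ arrives:}
\begin{enumerate}[1)]
\item Let $U_j$ be the set of nodes that are open for $t_j$.
\item Find a flow $g_j$ of value $d_j$ from $s_j$ to $t_j$ in $G[U_j]$ with $g_j(e)\le\mu c_e$ for all $e$. If there is none, \textbf{reject} $r_j$ and skip Step~3. Otherwise \textbf{accept} $r_j$ and decompose $g_j$ into at most $m$ simple paths, discarding cycles.
\item For each path $(v_0,\dots,v_p)$, let $a$ be its amount, and for $i=0,\dots,p-1$ do:
\begin{enumerate}[a)]
\item While $a>0$ and $v_i$ is open for $t_j$: let $P$ be a shortest simple path from $v_i$ to $t_j$, and let $\delta=\min\{a,\min_{e\in P}c_e/K\}$. Send $\delta$ along $P$, set $a\gets a-\delta$, and set
\begin{equation}\label{eq:update}
x_e\gets x_e+\Bigl(x_e+\frac1n\Bigr)\frac{K\delta}{c_e}\qquad\text{for all $e\in P$.}
\end{equation}
\item Send the remaining amount $a$ along $(v_i,v_{i+1})$.
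\end{enumerate}
\end{enumerate}
\caption{\alg: all-or-nothing flow to at most $k$ targets.}\label{alg:main}
\end{algorithm}

Every piece of flow reaches $t_j$, so an accepted request is fully served. If a piece repeats a node, its cycles are removed from the output, which only reduces the loads.

\section{Analysis}
\begin{lemma}\label{lem:priced}
The priced flow on an edge $e$ is at most $(\beta-k)c_e/2$. If $D$ is the total accepted demand, then $\sum_e c_ex_e\le2KD$.
\end{lemma}
\begin{proof}
Update~\eqref{eq:update} multiplies $nx_e+1$ by $1+u$, where $u=K\delta/c_e\in[0,1]$. Note that $2^u\le1+u\le2$. Before each update $x_e<1$, since $e$ lies on a path of length less than $1$. Hence the priced flow $\ell_e$ on $e$ satisfies
\[
2^{K\ell_e/c_e}\le nx_e+1\le2(n+1)\le4n .
\]
Thus $\ell_e\le Lc_e/K=(\beta-k)c_e/2$.

One iteration increases $\sum_e c_ex_e$ by $K\delta\sum_{e\in P}(x_e+1/n)\le2K\delta$. The amounts $\delta$ of request $r_j$ sum to at most $d_j$.
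\end{proof}

\begin{lemma}\label{lem:guided}
The guided flow on an edge $e$ is at most $k\mu c_e$.
\end{lemma}
\begin{proof}
Suppose that $r_j$ sends a positive amount along $e=(v,v')$ in Step~3b. The preceding loop ended with $a>0$, so $v$ is closed for $t_j$. Hence $e$ belongs to no later guide with target $t_j$. So at most one request per target sends guided flow along $e$, and it sends at most $g_j(e)\le\mu c_e$.
\end{proof}

\begin{lemma}\label{lem:reject}
If $r_j$ is rejected, then the final prices satisfy $\sum_e x_ef(e)\ge(1-1/\mu)d_j$ for every $f\in\Pi_j$.
\end{lemma}
\begin{proof}
Decompose $f$ into paths and cycles. The paths inside $U_j$ carry less than $d_j/\mu$, since otherwise scaling them by at most $\mu$ would give a guide. Every other path contains a node that is closed for $t_j$, so its length is at least $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
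We prove the two guarantees in turn.

\medskip\noindent\textbf{$\alpha$-competitiveness.}
Let $z_j=d_j$ if $r_j$ is accepted, and $z_j=0$ otherwise. Let $y=x/(1-1/\mu)$. By Lemma~\ref{lem:reject}, this is a cover. Since $1-1/\mu=(\beta-k)/(\beta+k)$, Observation~\ref{obs:dual} and Lemma~\ref{lem:priced} give
\[
\opt\le D+\frac{\beta+k}{\beta-k}\cdot2KD=\alpha D .
\]

\noindent\textbf{$\beta$-feasibility.}
By Lemmas~\ref{lem:priced} and~\ref{lem:guided}, the flow on $e$ is at most $\frac{\beta-k}2c_e+\frac{\beta+k}2c_e=\beta c_e$.
\end{proof}

\begin{rem}
An iteration of Step~3a either finishes a guide path or adds priced flow $c_e/K$ to some edge $e$. The latter happens at most $mL$ times in the whole execution. So each request takes a polynomial number of arithmetic operations.
\end{rem}

\section{Lower Bounds}
\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}
\paragraph{The Network.}
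We define a graph $H_i$ with $2^i$ entries and $2^i$ exits. The graph $H_0$ is one edge, from its entry to its exit. The graph $H_i$ consists of four copies $A_0,A_1,B_0,B_1$ of $H_{i-1}$. For all $a,b\in\{0,1\}$ and all $r$, an edge leads from the $r$th exit of $A_a$ to the $r$th entry of $B_b$. The entries of $H_i$ are those of $A_0$ and $A_1$. Its exits are those of $B_0$ and $B_1$.

Let $h$ be the largest integer with $2\cdot4^h+1\le n$. The network is $H_h$ together with a target $t$ and an edge from each exit to $t$, padded with isolated nodes. All capacities are $1$. Edges enter any of the nested copies only at its entries, and leave it only from its exits.

\paragraph{The Requests.}
The sequence $\sigma(H_0)$ is one unit request from the entry to $t$. To generate $\sigma(H_i)$, select a uniform bit $a$ and issue $\sigma(A_a)$. Then select a uniform bit $b$ and issue $\sigma(B_b)$. All bits are independent. The input is $\sigma(H_h)$, which has $2^h$ requests.

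\begin{lemma}\label{lem:routable}
The sources of $\sigma(H_i)$ can be joined to the exits of $H_i$ by node-disjoint paths.
\end{lemma}
\begin{proof}
The entries of $H_i$ can be joined to its exits by node-disjoint paths: by induction, pass through $A_0,B_0$ and through $A_1,B_1$. The lemma now follows by a second induction. Join the sources in $A_a$ to the exits of $A_a$, and continue these paths through $B_{1-b}$. Join the sources in $B_b$ to the exits of $B_b$.
\end{proof}

This proves part~(i), and $\opt=2^h$. For part~(ii) we may fix the coins of the algorithm. A retraction between two arrivals is regarded as part of the response to the earlier one.

For a copy $H$ of $H_i$, let $Y(H)$ be the total amount currently assigned to paths that meet $H$. Define the \emph{slack} of $H$ by $Z(H)\eqdf\beta2^i-Y(H)$. Let
\[
p_0\eqdf1,\qquad 1-p_i\eqdf(1-p_{i-1}/2)^2 .
\]

\begin{lemma}\label{lem:slack}
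Suppose that a copy $H$ of $H_i$ has just been selected, and condition on all bits selected so far. Let $Z$ be its current slack, and let $Z'$ be its slack after $\sigma(H)$ is processed. Then $\Ex[Z']\ge(1-p_i)Z$.
\end{lemma}
\begin{proof}
For $i=0$, every path that meets $H$ uses its only edge, so $Z'\ge0$.

Let $i\ge1$. No earlier request has its source in $H$. So until $\sigma(B_b)$ begins, every path that meets $H$ meets exactly one of $A_0,A_1$, and $Z(H)=Z(A_0)+Z(A_1)$. Let $Z_0,Z_1$ be the current slacks of $A_0,A_1$. They do not depend on $a$.

Given $a$, the expected slack of $A_a$ after $\sigma(A_a)$ is at least $(1-p_{i-1})Z_a$, by induction. The slack of $A_{1-a}$ does not decrease, because new paths cannot reach it and old amounts cannot grow. Averaging over $a$, the slack $Z''$ of $H$ after $\sigma(A_a)$ satisfies
\[
\Ex[Z'']\ge Z_0+Z_1-p_{i-1}\frac{Z_0+Z_1}{2}=\Bigl(1-\frac{p_{i-1}}2\Bigr)Z .
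\]
Every path that meets $H$ meets exactly one of $B_0,B_1$, so $Z(H)=Z(B_0)+Z(B_1)$ at all times. The bit $b$ is independent of the history through $\sigma(A_a)$. Conditioning on that history and repeating the argument gives
\[
\Ex[Z']\ge(1-p_{i-1}/2)\,\Ex[Z'']\ge(1-p_i)Z .\qedhere
\]
\end{proof}

The initial slack of $H_h$ is $\beta2^h$. By Lemma~\ref{lem:slack}, the expected total flow at the end is at most $p_h\beta2^h$. Since $p_i=p_{i-1}(1-p_{i-1}/4)$, we have $1/p_i\ge1/p_{i-1}+1/4$, and so $p_h\le4/(h+4)$. Finally $n\le4^{h+2}$, so $p_h\le8/\log_2n$. This proves Theorem~\ref{thm:lower}.\qed

\subsection{Proof of Theorem~\ref{thm:threshold}}
We adapt the nested intervals of~\cite{AAP}. Take a directed path with $2M^{k-1}$ nodes. For $i=1,\dots,k$, partition its nodes into \emph{level-$i$ intervals} of $2M^{k-i}$ consecutive nodes. Add an edge from the last node of each level-$i$ interval to a target $\tau_i$. The request of such an interval goes from its first node to $\tau_i$. All of its flow must traverse every edge of the interval.

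Request the level-$1$ interval. If it is not served, the ratio is infinite. Whenever an interval is served, request its $M$ subintervals of the next level one by one, until one is served, and continue inside that one. Serving an interval at every level would put flow $k>\beta$ on one edge. So at some level none of the $M$ subintervals is served. Then $\opt\ge M$, while the algorithm earns at most $k-1$.\qed

\medskip
For $k=1$ and $\beta<1$, the ratio is infinite already on a single edge.

\section{Mixed Demands}
Even and Medina~\cite{EM} route every demand $d_j\le\cmin$ on one path. Algorithm \alg\ has a weaker property.

\begin{observation}
\alg\ can serve each accepted request with $d_j\le\cmin$ on at most $\lceil Kd_j/\cmin\rceil$ paths. In particular, one path suffices if also $d_j\le\cmin/K$.
\end{observation}
\begin{proof}
The source is open, so a shortest path to $t_j$ has only open nodes. Use it as the guide. Every piece except the last has size at least $\cmin/K$.
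\end{proof}

So for one target, unit requests, unit capacities and fixed $\beta\in(1,2)$, a logarithmic ratio is achievable with $O(\log n)$ paths per request. We now prove that with one path per request the ratio is polynomial.

\subsection{A Labeling Problem}
Items from an ordered set arrive online. A \emph{strategy} rejects each item or irrevocably gives it an integer label from a finite range. The labels must be strictly increasing in the order of the set. The \emph{span} of a nonempty set of labels is its maximum minus its minimum plus one. The empty set has span zero.

We define an ordered set $W_h$ and a random sequence $\pi_h$ of $16^h$ distinct items of $W_h$. The set $W_0$ has one item, which forms $\pi_0$. The set $W_h$ is the concatenation of $2^{16}-1$ copies of $W_{h-1}$, called \emph{blocks}. Arrange the blocks as a complete binary search tree with $16$ levels. To generate $\pi_h$, follow a uniformly random path from the root to a leaf, and issue an independent copy of $\pi_{h-1}$ in each block on the path.

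\begin{lemma}\label{lem:label}
If a strategy accepts $X$ items of $\pi_h$, and their labels have span $S$, then $\Ex[X]\le7^{h/2}\,\Ex[\sqrt S]$.
\end{lemma}
The lemma is proved in Appendix~\ref{app:label}.

\subsection{Proof of Theorem~\ref{thm:paths}}
Let $h\ge1$, $N=|W_h|=(2^{16}-1)^h$ and $w=16^h$. Take a grid with rows $1,\dots,N$, numbered upward, and columns $1,\dots,w$. Replace each point $(i,j)$ by an edge from $(i,j)^-$ to $(i,j)^+$. Add edges from $(i,j)^+$ to $(i,j+1)^-$ and to $(i-1,j)^-$, whenever these nodes exist. Add an edge from each $(1,j)^+$ to the target $t$. The network is planar and acyclic, and $n=2Nw+1\le2^{20h+1}$. The argument below also holds if directions are ignored.

Issue $\pi_h$, representing the $i$th smallest item of $W_h$ by a unit request from $(i,1)^-$. Let $i_1<\dots<i_w$ be the requested rows. Route the request of row $i_r$ along its row to column $r$, and then down to $t$. These paths are disjoint except at $t$, so $\opt=w$.

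Since $\beta<2$, the paths of the algorithm are edge-disjoint, and we may assume that they are simple. The sources have degree at most $2$, and all other nodes except $t$ have degree at most $3$. Hence the paths share no node except $t$.

Label an accepted request by the column from which its path enters $t$. The nodes
\[
(N,1)^-,\dots,(1,1)^-,(1,1)^+,\dots,(1,w)^+
\]
lie in this order on the outer face of $G-t$. Disjoint paths cannot join interleaved pairs on a face, so the labels increase strictly with the rows. The algorithm is therefore a labeling strategy with $S\le w$. By Lemma~\ref{lem:label}, it accepts at most $\sqrt{7^hw}$ requests in expectation. Its ratio is at least $(16/7)^{h/2}\ge(n/2)^{1/34}$.\qed

\medskip
We leave open the single-path ratio in directed networks with one target and constant $\beta\ge2$.

\section{Further Extensions}\label{sec:ext}
\paragraph{Undirected networks.}
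The proof of Theorem~\ref{thm:upper} applies unchanged to undirected networks, with one price per edge. Without preemption, the bound is again tight.

\begin{theorem}\label{thm:undirected}
In undirected unit-capacity networks with unit requests to one target, every non-preemptive $\beta$-feasible algorithm, $\beta\ge1$, has ratio $\Omega((\log n)/\beta)$, even if it is randomized and fractional.
\end{theorem}
\begin{proof}
Modify the construction of Section~\ref{sec:lower} so that $H_i$ has three columns, each with three copies of $H_{i-1}$. Join consecutive columns as before, and ignore directions. Then $n=2\cdot9^h+1$. Select one copy uniformly in each column. Issue the sequence of the middle copy first, then the left, then the right. All $3^h$ requests can be routed as in Lemma~\ref{lem:routable}, because each column has two unselected copies for the paths that come from its left.

Call the copies of $H_0$ \emph{cells}. The cells of $H_i$ form $3^i$ layers, each of which is a cut between its entries and its exits. Each cell is requested by $\sigma(H_i)$ with probability $3^{-i}$.

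Suppose that the source of $r_j$ is in the middle column of its enclosing copy of $H_i$. Every path from it to $t$ crosses the left or the right column of that copy, and uses at least $3^{i-1}$ cells there. Nothing about these columns has been revealed yet. So, in expectation, at least $1/3$ of a cell on this path is requested later. The columns that arise for different $i$ are disjoint.

Let $M_j$ be the number of such indices $i$. It equals the number of zeros among the $h$ ternary digits of $j-1$. The requested cells carry total flow at most $\beta3^h$, so
\[
\sum_j\Ex\bigl[|f_j|\bigr]\cdot M_j/3\le\beta3^h .
\]
By Chebyshev's inequality, at most $8\cdot3^h/h$ indices $j$ have $M_j<h/6$. The expected benefit is therefore at most $(8+18\beta)3^h/h$.
\end{proof}

\paragraph{General benefits.}
Suppose that $1\le b_j/d_j\le B$ for a known $B$. Classify the requests by target and by $\lfloor\log_2(b_j/d_j)\rfloor$, numbering the targets in order of appearance. Run \alg\ on one random class, as in~\cite{ABFR}. For $0<\eps\le1$, this is a randomized non-preemptive algorithm with augmentation $1+\eps$ and ratio $O(\eps^{-2}k\log n\log(2B))$. We do not know whether the product of the two logarithms is necessary.

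With preemption it is not. The next algorithm reserves slightly more than the demand, and may later retract part of a reservation. It earns $b_j$ only if at least $d_j$ remains. Theorem~\ref{thm:lower} covers this model, so the ratio is optimal up to a constant for fixed $\eps$ and $B=n^{O(1)}$.

\begin{theorem}\label{thm:benefits}
Assume one target, integer capacities and demands, and $1\le b_j/d_j\le B$. Let $1/\eps\ge3$ be an integer. There is a deterministic, preemptive, all-or-nothing algorithm that is $\bigl(O(\eps^{-3}\log(nB)),\,\frac{1+\eps}{1-2\eps}\bigr)$-competitive.
\end{theorem}
\begin{proof}
Set $K=\lceil\log_2(4nB)\rceil/\eps$ and $\Gamma=2/\eps$. The \emph{level} $\theta_j$ of $r_j$ is the largest power of $\Gamma$ that is at most $b_j/d_j$. Regard each edge $e$ as $Kc_e$ parallel \emph{wires}. To \emph{buy} a path is to apply update~\eqref{eq:update} to it with $\delta=1/K$.

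A request is served by \emph{strands}, which inherit its level. A strand is a walk to $t$ that carries flow $1/((1-2\eps)K)$. It consists of a sequence of wires, possibly followed by a bought path. We maintain two invariants:
\begin{enumerate}[(I)]
\item Each wire and each purchase is used at most once by the current strands.
\item If a strand of level $\theta$ uses a wire with tail $v$, then $\dist(v,t)\ge\theta$.
\end{enumerate}

\noindent\textbf{The algorithm.}
When $r_j$ arrives, look for $(1-\eps)Kd_j$ wire-disjoint paths from $s_j$ to $t$ through nodes with $\dist(v,t)<\theta_j$, ignoring the current strands. Reject if they do not exist. By~(II), a strand that shares a wire with one of these paths has level at most $\theta_j/\Gamma$.

We resolve the shared wires as in the stable-matching proof of Pym's linkage theorem (see~\cite{Fleiner}). Form a bipartite multigraph between the new paths and the old strands, with an edge for each shared wire. A new path prefers its earlier wires, and an old strand prefers its later wires. By deferred acceptance~\cite{GS}, there is a matching in which no unmatched edge is preferred by both of its endpoints. Here an unmatched endpoint prefers any edge.

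An unmatched path becomes a strand of $r_j$. A matched path is followed up to its matched wire, and then continues along the matched strand. The old owner loses that strand. If any wire were now used twice, both of its endpoints in the multigraph would prefer it. So~(I) holds.

Next, process the new strands one by one. If a strand has a wire whose tail $v$ currently satisfies $\dist(v,t)<\theta_j$, take the first such wire. Buy a shortest simple path from $v$ to $t$, and let it replace the rest of the strand. This establishes~(II) and preserves~(I).

\medskip\noindent\textbf{Feasibility.}
A bought path has length less than $B$. As in Lemma~\ref{lem:priced}, at most $c_e\log_2(4nB)\le\eps Kc_e$ purchases contain $e$. By~(I), the flow on $e$ is at most $(1+\eps)c_e/(1-2\eps)$.

\medskip\noindent\textbf{Competitiveness.}
Let $A$ be the sum of $\theta_jd_j$ over all requests ever accepted. Request $r_j$ removes at most $Kd_j$ strands, each of level at most $\theta_j/\Gamma$. So the levels of all removed strands sum to at most $KA/\Gamma$. A request $r_i$ falls below its demand only after it loses more than $\eps Kd_i$ strands. Such requests therefore contribute at most $A/(\eps\Gamma)=A/2$ to $A$, and the algorithm earns at least $A/2$.

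A purchase for $r_j$ increases $\sum_e c_ex_e$ by at most $\theta_j+1\le2\theta_j$. Each new strand makes at most one purchase, so $\sum_e c_ex_e\le2KA$. If $r_j$ is rejected, then by flow integrality the nodes with $\dist(v,t)<\theta_j$ support less than $(1-\eps)d_j$ units from $s_j$. As in Lemma~\ref{lem:reject}, every $f\in\Pi_j$ satisfies
\[
\sum_e x_ef(e)\ge\eps d_j\theta_j\ge\eps b_j/\Gamma .
\]
Thus $y=\Gamma x/\eps$, with $z_j=b_j$ for accepted requests and $z_j=0$ otherwise, is a cover. Hence $\opt\le\Gamma A(1+2K/\eps)$, and the ratio is at most $2\Gamma(1+2K/\eps)$.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:label}}\label{app:label}
We may fix the coins of the strategy. The proof is by induction on $h$. For $h=0$ we have $X=S\in\{0,1\}$.

Let $h\ge1$. Let $X_i$ be the number of items accepted in the $i$th visited block, and let $S_i$ be the span of their labels. Given the earlier history and the identity of this block, the decisions inside it form a strategy for $\pi_{h-1}$. Hence $\Ex[X_i]\le7^{(h-1)/2}\,\Ex[\sqrt{S_i}]$, and it suffices to prove that
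\begin{equation}\label{eq:span}
\Ex\Bigl[\sum_i\sqrt{S_i}\Bigr]\le\sqrt7\;\Ex[\sqrt S].
\end{equation}

After each block, a fresh fair coin decides whether all later blocks lie to its left or to its right. Toss such a coin after the last block as well. Call block $i$ \emph{used} if $S_i>0$. Let $a$ be the first used block. Let $\tau$ be the first later used block whose coin differs from that of $a$. An index that does not exist is $\infty$, and $S_\infty\eqdf0$.

\paragraph{The blocks up to $\tau$.}
The event $a<i\le\tau$ and the value of $S_i$ are determined before coin $i$ is tossed. If this event holds and $S_i>0$, then $\tau=i$ with probability $1/2$. Therefore
\begin{equation}\label{eq:before}
\Ex\Bigl[\sum_{a<i\le\tau}\sqrt{S_i}\Bigr]=2\,\Ex[\sqrt{S_\tau}].
\end{equation}

\paragraph{The blocks after $\tau$.}
If $\tau<\infty$, all later blocks lie between block $\tau$ and the last used block before it. Their labels are confined to the gap between the labels of these two blocks. Let $R$ be the number of integers in this gap. If $\tau=\infty$, let $R=0$.

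We claim that if the remaining blocks are confined to a gap of $r$ labels, then their expected contribution to $\sum_i\sqrt{S_i}$ is at most $\sqrt{2r}$. We use induction on the number of remaining blocks. An unused block contributes nothing and leaves the gap unchanged. A used block of span $s$ leaves gaps of sizes $r_1$ and $r_2$, where $s+r_1+r_2=r$. Its coin selects one of them. By the Cauchy--Schwarz inequality,
\[
\sqrt s+\tfrac12\sqrt{2r_1}+\tfrac12\sqrt{2r_2}\le\sqrt{\bigl(1+\tfrac12+\tfrac12\bigr)\,r}=\sqrt{2r},
\]
which proves the claim.

\medskip
The label intervals of blocks $a$ and $\tau$ and the gap of size $R$ are disjoint, and all lie within the final span. So $S_a+S_\tau+R\le S$. Equation~\eqref{eq:before}, the claim and the Cauchy--Schwarz inequality give
\[
\Ex\Bigl[\sum_i\sqrt{S_i}\Bigr]\le\Ex\Bigl[\sqrt{S_a}+2\sqrt{S_\tau}+\sqrt{2R}\Bigr]\le\sqrt{1+4+2}\;\Ex[\sqrt S].
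\]
This is~\eqref{eq:span}, and the lemma follows.\qed

\end{document}
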